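# One Frozen Matrix and $d+3$ Diagonal Adapters Produce Every $d\times d$ Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several methods adapt a frozen model by training only coordinate-wise scales, sometimes reusing the same frozen matrix in every layer. Producing an arbitrary $d\times d$ matrix in this way takes at least $d+1$ diagonal factors, and numerical studies suggest that roughly this many suffice with a single frozen matrix. We prove that, for almost every real or complex matrix $W$, every matrix is exactly a product of $d+3$ diagonal matrices separated by copies of $W$. The result holds under every pattern of weight sharing. For independent frozen matrices it is optimal up to one factor, and for real $2\times2$ matrices it is optimal. Consequently, one frozen random ReLU layer of width $d$, applied $\ell(d+2)+1$ times with trainable scales and shifts, realizes every ReLU network of width $d$ and depth $\ell$. No choice of frozen weights achieves this with fewer than $\ell d+1$ layers.

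## 1 Introduction

Rescaling the hidden units of a frozen network is one of the cheapest ways to adapt it to a new task. The idea underlies the tuning of normalization layers (Mudrakarta et al., 2019), which reaches nontrivial accuracy even when the frozen weights are random (Frankle et al., 2021). The frozen part can also be shared: VeRA reuses the same random matrices across layers and trains only scaling vectors (Kopiczko et al., 2024). Photonic neural hardware has a similar structure, with copies of one fixed mixer alternating with programmable masks.

A basic model of this form of adaptation is the factorization

$$
A=D_0\,W\,D_1\,W\cdots W\,D_m, \tag{1}
$$

where $W$ is frozen and the diagonal matrices $D_j$, which we call *adapters*, are trainable. A dimension count shows that a generic $d\times d$ target needs at least $d+1$ adapters. Markowitz et al. (2024) report numerically that $d+1$ complex adapters and one fixed mixer reproduce arbitrary complex targets.

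The closest theorem for neural networks is due to Giannou et al. (2023). They realize any network of width $d$ by tuning the normalization layers of a random network. However, that network must either have width $d^2$ or use skip connections that feed pieces of the input to later layers. Its layers are also drawn independently.

Two obstacles separate these results from (1). First, a single matrix supplies no fresh randomness from one layer to the next. Second, a Jacobian calculation yields only an open set of targets. Over the reals, this set need not be dense. Over the complex numbers, the usual passage from generic targets to all targets multiplies the length by about four. We therefore ask:

> How many diagonal adapters does one frozen matrix need in order to express every target exactly?

**Contributions.** We answer this question up to an additive constant. For almost every $W$, over the reals or the complex numbers,

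$$
d+1\;\le\;\text{number of adapters needed to reach every matrix}\;\le\;d+3. \tag{2}
$$

The upper bound includes singular targets and allows any pattern of weight sharing (Theorem 1). For independent frozen matrices the lower bound improves to $d+2$, and a real example with $d=2$ needs $d+3$ (Theorem 2).

For prescribed frozen matrices, we give an explicit condition under which $d+1$ adapters reach almost every complex target (Theorem 3). This proves the numerically observed count for generic targets and every mixer satisfying the condition. For ReLU networks of width $d$ and depth $\ell$, we show that the required frozen depth lies between $\ell d+1$ and $\ell(d+2)+1$ (Theorem 4).

The proof lets the inner $d+1$ adapters approach ranks $0,1,\dots,d$. In this limit, their large entries control the upper triangular factor of the product, and their small entries control the lower triangular factor. Each control problem is solved by a sequence of divisions, so real solutions exist. Two outer adapters then magnify a neighborhood of the limit until it contains the target.

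Appendix A contains the complete proofs.

## 2 Related Work

**Expressivity of Parameter-Efficient Fine-Tuning.** Giannou et al. (2023) solve for the scales through linear systems involving Khatri–Rao products. At width $d$, they use $d+1$ layers per target layer, together with skip connections, and suggest that these connections may increase expressive power. We borrow their use of large shifts to make a ReLU layer act affinely. Burkholz (2024) treats convolutional networks and other activations, and studies trade-offs between depth and width. Zeng and Lee (2024) analyze low-rank adapters. To our knowledge, none of these works covers diagonal adapters around a single shared matrix.

**Structured Matrix Factorizations.** Huhtanen and Perämäki (2015) write a generic complex matrix as a product of $2d-1$ circulant and diagonal matrices. Their theorem supports the analysis of diagonal-circulant networks (Araujo et al., 2020). Ye and Lim (2016) combine a Jacobian calculation with Chevalley's theorem to factor generic matrices into Toeplitz matrices, and use about four times as many factors for all matrices. Ju and Kim (2026) discuss this passage for general structured families. We use Chevalley's theorem in the same way for Theorem 3(a), but Theorem 1 reaches all targets at an additive cost.

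The degenerate triangular coordinates in our proof are those of the big cell in the wonderful compactification of the projective linear group (De Concini and Procesi, 1983). We derive what we need directly from determinant identities.

**Programmable Optical Networks.** Saygin et al. (2020) and Zelaya et al. (2024) give numerical evidence that about $d+1$ phase masks and generic mixers realize arbitrary unitaries. Girouard and Quesada (2025) prove that $2d+5$ phase masks suffice with the Fourier mixer in even dimension. These works restrict the diagonal entries to modulus one. We allow amplitudes to vary, as in Markowitz et al. (2024).

## 3 Fine-Tuning with Diagonal Adapters

**Notations.** Throughout, $d\ge2$ and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $[k]=\{1,\dots,k\}$ and $a{:}b=\{a,\dots,b\}$. The submatrix of $M$ with rows $S$ and columns $S'$ is $M[S,S']$. Division of vectors is entrywise. A triangular matrix is *unitriangular* if its diagonal entries equal one. Let $J$ be the permutation matrix that reverses the coordinates, and put

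$$
W^\vee=JW^{-1}J,\qquad Z_\eta=\operatorname{diag}(1,\eta,\dots,\eta^{d-1}).
$$

A set is *Zariski open* if its complement is the common zero set of some polynomials. A nonempty Zariski open subset of $\mathbb F^n$ is open and has full Lebesgue measure. In particular, finitely many such sets always intersect.

**Problem Setup.** For frozen matrices $W_1,\dots,W_m\in\mathbb F^{d\times d}$, the set reachable with $m+1$ adapters is

$$
\mathcal P(W_1,\dots,W_m)=\{D_0W_1D_1\cdots W_mD_m:\ D_j\in\mathbb F^{d\times d}\text{ diagonal}\}.
$$

We seek the smallest number of adapters for which this set is all of $\mathbb F^{d\times d}$.

**Motivating Example.** Let $d=2$, and let $W$ be invertible with no zero entries. Consider

$$
M=W\,D_0\,W\operatorname{diag}(1,\epsilon)\,W\,D_2\,W.
$$

At $\epsilon=0$, this matrix has rank one. The adapter $D_0$ steers its column space, and $D_2$ separately steers its row space. We can therefore arrange $M=e_1e_1^\top$. Varying $D_0$, $D_2$ and $\epsilon$ then covers a neighborhood of this matrix.

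Now take any target with $A_{11}\ne0$. Since $Z_\eta AZ_\eta\to A_{11}e_1e_1^\top$ as $\eta\to0$, two further adapters give $A$ exactly. Pivoting handles the remaining targets. Five adapters thus suffice.

**Admissibility.** In higher dimensions, minors take over the role of the entries of $W$.

**Definition 1 (Admissibility).** An invertible matrix $W$ is *half-admissible* if, for each $k=2,\dots,d$, every maximal minor of $W[1{:}k-1,\,1{:}k]$ is nonzero. It is *admissible* if both $W$ and $W^\vee$ are half-admissible.

## 4 Expressivity Analysis of Diagonal Adapters

**Assumption.** Our model of the frozen weights permits arbitrary sharing.

**Assumption 1.** The frozen positions are partitioned into groups, and all positions in a group carry the same matrix. The matrices of the different groups either have a joint Lebesgue density over $\mathbb F$ or, when $\mathbb F=\mathbb C$, are independent Haar unitaries.

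A single group gives (1). Singleton groups include the usual independent initialization.

**Upper Bound.** The following is our main result. Its exceptional set of frozen weights does not depend on the target.

**Theorem 1.** Let $W_0,\dots,W_{d+1}$ satisfy Assumption 1. Almost surely, both statements below hold.

(a) Every $A\in\mathbb F^{d\times d}$ can be written as
$$
A=E\,W_0\,C\,W_{d+1}\,E',\qquad C\in\mathcal P(W_1,\dots,W_d),
$$
with positive diagonal matrices $E,E'$. Hence $d+3$ adapters reach every matrix.

(b) Every $A$ in a nonempty Zariski open set can be written as $A=CW_{d+1}E'$, with $C$ and $E'$ as above. Hence $d+2$ adapters reach almost every matrix.

**Lower Bound.** Parameter counting is the first obstruction, and there are two more.

**Theorem 2.**

(a) For any frozen matrices, at most $d$ adapters reach only a set of measure zero.

(b) For almost every $(W_1,\dots,W_d)$, the identity is not in $\mathcal P(W_1,\dots,W_d)$. Thus at least $d+2$ adapters are needed to reach every matrix when the frozen matrices have a joint density.

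(c) Let $d=2$ and $\mathbb F=\mathbb R$. If $W_1,W_2,W_3$ are sufficiently close to $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, then $I\notin\mathcal P(W_1,W_2,W_3)$.

Part (c) includes shared weights. It shows that $d+3$ cannot be replaced by $d+2$ in Theorem 1(a) for all $d$.

### 4.1 Example: Prescribed Frozen Matrices

Pre-trained weights and fast transforms are given in advance, so they call for a condition that can be checked.

**Theorem 3.** Let $W_1,\dots,W_{2d}$ be admissible, and possibly equal.

(a) The set $\mathcal P(W_1,\dots,W_d)$ has nonempty interior. If $\mathbb F=\mathbb C$, it contains almost every matrix.

(b) The set $\mathcal P(W_1,\dots,W_{2d})$ contains every invertible matrix.

The hypothesis covers several familiar cases:

- A matrix whose minors are all nonzero is admissible, by Jacobi's identity (9). This includes Cauchy matrices and totally positive matrices.
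- The discrete Fourier transform is admissible in every dimension, because the relevant minors are nonzero multiples of Vandermonde determinants.
- Almost every matrix is admissible. For generic complex targets in (1), the optimal count is therefore exactly $d+1$.

## 5 Extension to ReLU Networks

**Setup.** Let $\sigma$ be the entrywise ReLU. A target of width $d$ and depth $\ell$ is

$$
g(z)=A_\ell\,\sigma\bigl(\cdots\sigma(A_1z+b_1)\cdots\bigr)+b_\ell,\qquad A_i\in\mathbb R^{d\times d}.
$$

Narrower layers can be padded with zeros. A frozen network of depth $K$ is

$$
f(z)=\Gamma_KW_K\,\sigma\bigl(\cdots\sigma(\Gamma_1W_1z+\beta_1)\cdots\bigr)+\beta_K,
$$

where $W_j\in\mathbb R^{d\times d}$, and only the diagonal matrices $\Gamma_j$ and the vectors $\beta_j$ are trainable. As in Giannou et al. (2023), normalization statistics are constants absorbed into these parameters. We say that the frozen network *realizes* $g$ if some choice of scales and shifts gives $f=g$ on the unit ball.

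**Depth analysis.** The upper and lower bounds differ by two frozen layers per target layer.

**Theorem 4.**

(a) Under Assumption 1, if $K\ge\ell(d+2)+1$, the frozen network almost surely realizes every target. If $K\ge\ell(d+1)+1$, it almost surely realizes almost every target.

(b) If some frozen network of width $d$ and depth $K$ realizes every target, then $K\ge\ell d+1$.

With one shared matrix, the model in part (a) has $O(\ell d^2)$ parameters in total, counting the frozen ones. The dense and sparse constructions of Giannou et al. (2023) use $O(\ell d^3)$ and $\widetilde O(\ell d^{5/2})$ parameters, respectively.

## 6 Proof Sketch

Fix admissible $W_1,\dots,W_d$ and invertible end matrices $H,V$. Let $x_k\in\mathbb F^k$, for $1\le k\le d$, and $y_k\in\mathbb F^{d-k}$, for $0\le k<d$, have no zero entries. We study

$$
M=H\Delta_0W_1\Delta_1\cdots W_d\Delta_dV,\qquad \Delta_k=\operatorname{diag}(x_k,\ \epsilon_k/y_k). \tag{3}
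$$

Here $\Delta_0=\operatorname{diag}(1/y_0)$, $\Delta_d=\operatorname{diag}(x_d)$, and $\epsilon=(\epsilon_1,\dots,\epsilon_{d-1})$ is small.

The limit $\epsilon\to0$ is governed by two separate recursions:

$$
B_d=V,\qquad B_{k-1}=W_k[1{:}k-1,\,1{:}k]\operatorname{diag}(x_k)\,B_k\qquad(2\le k\le d), \tag{4}
$$

$$
B'_0=H^{-1},\qquad B'_k=(W_k^{-1})[k+1{:}d,\,k{:}d]\operatorname{diag}(y_{k-1})\,B'_{k-1}\qquad(1\le k<d). \tag{5}
$$

**Definition 2 (Alignment).** Relative to $(W_1,\dots,W_d)$, the matrix $V$ is *right-alignable* if some $x$ gives $B_{k-1}e_k=0$ for all $2\le k\le d$. The matrix $H$ is *left-alignable* if some $y$ gives $B'_ke_k=0$ for all $1\le k<d$.

Reversing the coordinates turns (5) into (4). Hence $H$ is left-alignable relative to $(W_1,\dots,W_d)$ exactly when $H^\vee$ is right-alignable relative to $(W_d^\vee,\dots,W_1^\vee)$. We refer to this equivalence as *duality*.

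Theorem 1 rests on two propositions.

**Proposition 1.** Let $W_1,\dots,W_d$ be admissible, $H$ left-alignable and $V$ right-alignable. Then $H\,\mathcal P(W_1,\dots,W_d)\,V$ contains

$$
c\,L\operatorname{diag}(1,\ s_1,\ s_1s_2,\ \dots,\ s_1\cdots s_{d-1})\,U \tag{6}
$$

for all $c\in\mathbb F$ and all $(L,U,s)$ in a neighborhood of $(I,I,0)$, where $L$ is lower unitriangular and $U$ is upper unitriangular.

**Proposition 2.** Let $\mathcal U$ be the set of tuples $(W_0,\dots,W_{d+1})$ of admissible matrices with the following property: for every permutation matrix $P$, the matrix $PW_0$ is left-alignable and $W_{d+1}P$ is right-alignable, relative to $(W_1,\dots,W_d)$. Then $\mathcal U$ is Zariski open and contains a tuple of the form $(W,\dots,W)$.

After pivoting, multiplication by $Z_\eta$ on both sides moves any target into the set (6). Proposition 2 supplies the required alignment for every pivot order, even when all frozen matrices coincide.

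## 7 Conclusion

One generic frozen matrix can express every matrix with at most two more diagonal adapters than parameter counting requires. For ReLU networks, the corresponding excess is at most two frozen layers per target layer. Neither extra width, skip connections nor independent layers are needed.

**Open question.** For independent frozen matrices and $d\ge3$, we have not decided between $d+2$ and $d+3$ adapters. Our results also concern representation only. The construction uses scales of very different magnitudes, and we prove no bound on their precision or on the performance of gradient descent. It remains to determine how many adapters a single frozen matrix needs when the scales must stay in a fixed range.

## A Missing Proofs

### A.1 Proof of Theorem 1

Besides Propositions 1 and 2, we use the following lemma, proved in Section A.7. Right alignment involves only (4), so we also apply its definition to half-admissible matrices.

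**Lemma 1.** Consider tuples $(W_1,\dots,W_d,V)$ with each $W_k$ half-admissible and $V$ invertible.

(i) The tuples for which $V$ is right-alignable form a Zariski open set. On this set, an aligning $x$ can be chosen as a rational function without poles.

(ii) For each $(W_1,\dots,W_d)$, some $V$ is right-alignable.

(iii) If $D$ is invertible diagonal and $T$ is invertible lower triangular, then $V$ is right-alignable if and only if $DVT$ is.

By duality, the analogues of (i) and (ii) hold for left alignment.

*Proof of Theorem 1.* Every sharing pattern defines a linear space of tuples that contains all tuples $(W,\dots,W)$. By Proposition 2, $\mathcal U$ meets this space in a nonempty Zariski open set. This set has probability one under any density.

It also has probability one for independent Haar unitaries. Indeed, $U(d)$ is Zariski dense in $\mathbb C^{d\times d}$, so a nonzero polynomial restricts to a nonzero real-analytic function on a product of these connected groups. Its zero set is then null. Fix a tuple in $\mathcal U$.

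(a) The zero target is obtained with $C=0$. If $A$ has rank $r\ge1$, Gaussian elimination with complete pivoting gives

$$
PAQ=L\operatorname{diag}(a_1,\dots,a_r,0,\dots,0)\,U,
$$

where $P,Q$ are permutation matrices, $L,U$ are lower and upper unitriangular, and $a_1,\dots,a_r\ne0$. Therefore

$$
Z_\eta PAQZ_\eta=a_1\,(Z_\eta LZ_\eta^{-1})\operatorname{diag}(1,s_1,s_1s_2,\dots)\,(Z_\eta^{-1}UZ_\eta),
$$

with $s_k=\eta^2a_{k+1}/a_k$ for $k<r$ and $s_k=0$ otherwise.

The two conjugations multiply each off-diagonal entry in position $(i,j)$ by $\eta^{|i-j|}$. Both triangular factors thus tend to $I$, and $s\to0$. Apply Proposition 1 with $H=PW_0$ and $V=W_{d+1}Q$. For small $\eta>0$, it gives $C\in\mathcal P(W_1,\dots,W_d)$ with $Z_\eta PAQZ_\eta=PW_0CW_{d+1}Q$. Hence

$$
A=(P^{-1}Z_\eta^{-1}P)\,W_0\,C\,W_{d+1}\,(QZ_\eta^{-1}Q^{-1}),
$$

and both outer factors are positive diagonal.

(b) By Lemma 1 and duality, the invertible $A$ for which $A^{-1}$ is left-alignable form a nonempty Zariski open set. For such an $A$, apply Proposition 1 with $H=A^{-1}$ and $V=W_{d+1}$. For small $\eta>0$, it gives $A^{-1}CW_{d+1}=Z_\eta$. Thus $A=CW_{d+1}Z_\eta^{-1}$. ∎

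### A.2 Proof of Proposition 1

We first compute the leading terms of the minors of $M$ in (3). We then extend its triangular factorization to $\epsilon=0$ and apply the inverse function theorem there.

**Step 1: Minors.** Let $|S|=|S'|=k$. The Cauchy–Binet formula gives

$$
\det M[S,S']=\sum_{S_0,\dots,S_d}\det H[S,S_0]\,\prod_{j=0}^d\det\Delta_j[S_j,S_j]\,\prod_{j=1}^d\det W_j[S_{j-1},S_j]\,\det V[S_d,S'],
$$

where each $S_j$ is a $k$-subset of $[d]$. For $1\le j<d$, the exponent of $\epsilon_j$ in a summand is $|S_j\setminus[j]|\ge\max(k-j,0)$. Consequently,

$$
\det M[S,S']=p_{S,S'}(x,y,\epsilon)\prod_{j=1}^{k-1}\epsilon_j^{\,k-j}, \tag{7}
$$

where $p_{S,S'}$ is a polynomial in $x$, $1/y$ and $\epsilon$.

We claim that, for $1\le k<d$,

$$
p_{S,S'}(x,y,0)=\kappa_k\,(-1)^{\Sigma S}\,\det B'_k[\,\cdot\,,S^c]\,\det B_k[\,\cdot\,,S']. \tag{8}
$$

Here $\Sigma S$ is the sum of the elements of $S$, and $\kappa_k\ne0$ does not depend on $S$ or $S'$.

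The summands that survive at $\epsilon=0$ are those with $S_j\supseteq[j]$ for $j\le k$ and $S_j\subseteq[j]$ for $j\ge k$. In particular $S_k=[k]$, so the sum splits into a product of two sums.

In the sum over $S_{k+1},\dots,S_d$, only the entries $x_j$ of the adapters occur. By Cauchy–Binet applied to (4), this sum equals $\det B_k[\,\cdot\,,S']$. The factor contributed by $\Delta_k$ is the product of the entries of $x_k$, which we absorb into $\kappa_k$.

In the sum over $S_0,\dots,S_{k-1}$, apply Jacobi's identity

$$
\det G[S,S']=(-1)^{\Sigma S+\Sigma S'}\det G\,\det (G^{-1})[S'^c,S^c] \tag{9}
$$

to $H,W_1,\dots,W_k$. Each summation index occurs in two signs, so these signs cancel.

Index the entries of $y_j$ by $j+1,\dots,d$. For $j<k$, after its power of $\epsilon_j$ is removed, $\det\Delta_j[S_j,S_j]$ becomes

$$
\frac{\prod_i x_{j,i}}{\prod_i y_{j,i}}\;\prod_{i\in S_j^c}y_{j,i}.
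$$

The complement $S_j^c$ ranges over all $(d-k)$-subsets of $\{j+1,\dots,d\}$. Cauchy–Binet applied to (5) now identifies this sum with $(-1)^{\Sigma S}\det B'_k[\,\cdot\,,S^c]$, up to a nonzero factor independent of $S$. This proves (8).

**Step 2: Triangular factors.** Let $x^*,y^*$ be aligning vectors, chosen as in Lemma 1(i). Admissibility implies that $B_k$ has rank $k$ and $B'_k$ has rank $d-k$. A zero column stays zero along each recursion. Hence, at $(x^*,y^*)$, the last $d-k$ columns of $B_k$ vanish, and so do the first $k$ columns of $B'_k$. The remaining square blocks are invertible.

By (8), $p_{[k],[k]}(x^*,y^*,0)\ne0$ for $k<d$. Taking the determinant of (3) gives the same conclusion for $k=d$.

Near $(x^*,y^*,0)$, we can therefore define smooth unitriangular matrices $L,U$ and nonzero scalars $\tau_k$ by

$$
L_{ik}=\frac{p_{[k-1]\cup\{i\},\,[k]}}{p_{[k],[k]}},\qquad
U_{ki}=\frac{p_{[k],\,[k-1]\cup\{i\}}}{p_{[k],[k]}}\quad(i>k),\qquad
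\tau_k=\frac{p_{[k],[k]}}{p_{[k-1],[k-1]}},
$$

with $p_{\emptyset,\emptyset}=1$. When all $\epsilon_k\ne0$, the standard minor formulas for the LDU factorization and (7) yield

$$
M=L\operatorname{diag}(\tau_1,\ \tau_2\epsilon_1,\ \dots,\ \tau_d\epsilon_1\cdots\epsilon_{d-1})\,U. \tag{10}
$$

By continuity, (10) also holds when some $\epsilon_k$ vanish.

At $(x^*,y^*,0)$ we have $L=U=I$. Indeed, by (8), the numerator of $U_{ki}$ uses column $i>k$ of $B_k$, and the numerator of $L_{ik}$ uses column $k$ of $B'_k$. Both columns are zero.

**Step 3: Local surjectivity.** Let $L_0,U_0$ be lower and upper unitriangular matrices close to $I$. By Lemma 1(i), the matrices $L_0^{-1}H$ and $VU_0^{-1}$ have aligning vectors $y(L_0)$ and $x(U_0)$. These depend smoothly on $L_0,U_0$, and equal $y^*,x^*$ at the identity. Substitute them into (3).

Step 2 applies to $L_0^{-1}MU_0^{-1}$ and shows that its triangular factors tend to $I$ as $\epsilon\to0$. The LDU factorization is unique when all $\epsilon_k\ne0$. Passing to the limit, the factors of $M$ at $\epsilon=0$ are $L=L_0$ and $U=U_0$.

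Set $s_k=\epsilon_k\tau_{k+1}/\tau_k$, and consider the smooth map

$$
\Psi:(L_0,U_0,\epsilon)\longmapsto(L,U,s).
$$

We have shown that $\Psi(L_0,U_0,0)=(L_0,U_0,0)$. Its derivative at $(I,I,0)$ is therefore block triangular. The diagonal blocks are an identity matrix and $\operatorname{diag}(\tau_{k+1}/\tau_k)$, so the derivative is invertible.

By the inverse function theorem, the image of $\Psi$ contains a neighborhood of $(I,I,0)$. For every point of this neighborhood, (10) is (6) with $c=\tau_1\ne0$. Multiplying $\Delta_0$ by a scalar gives any other value of $c$. ∎

### A.3 Proof of Proposition 2

Lemma 1(i) and duality show that $\mathcal U$ is Zariski open.

For a permutation matrix $P$, let $\mathcal U_P$ be the set of half-admissible $W$ such that $WP$ is right-alignable relative to $(W,\dots,W)$. This set is Zariski open. We show that it is nonempty.

Factor the $d\times d$ Hilbert matrix as a lower unitriangular matrix times an upper triangular matrix $T$. For each $k$, the minors of $T$ on rows $[k]$ equal the corresponding minors of the Hilbert matrix, so they are all nonzero. This property survives column permutations. Hence

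$$
W^0=TJP^{-1}
$$

is half-admissible.

By Lemma 1(i) and (ii), the matrices that are right-alignable relative to $(W^0,\dots,W^0)$ form a nonempty Zariski open set. Choose $V$ in this set such that all leading principal minors of $VJ$ are nonzero. Then $VJ=NT'$, with $N$ lower unitriangular and $T'$ invertible upper triangular. Since $V=(NJ)(JT'J)$ and $JT'J$ is lower triangular, Lemma 1(iii) shows that $NJ$ is right-alignable.

Now define

$$
W^\eta=Z_\eta NZ_\eta^{-1}\,W^0.
$$

As $\eta\to0$, we have $W^\eta\to W^0$. By openness, for small $\eta>0$, the matrix $W^\eta$ is half-admissible and $NJ$ is right-alignable relative to $(W^\eta,\dots,W^\eta)$. Moreover,

$$
W^\eta P=Z_\eta\,(NJ)\,(JZ_\eta^{-1}TJ).
$$

The first factor is diagonal and the last is lower triangular. Lemma 1(iii) gives $W^\eta\in\mathcal U_P$.

The map $W\mapsto W^\vee$ is a rational involution of the invertible matrices. We can therefore choose $W$ such that both $W$ and $W^\vee$ belong to every $\mathcal U_P$. This $W$ is admissible, and every $WP$ is right-alignable. Since $(PW)^\vee=W^\vee(JP^{-1}J)$, duality shows that every $PW$ is left-alignable. Thus $(W,\dots,W)\in\mathcal U$. ∎

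### A.4 Proof of Theorem 2

(a) A multilinear function of $n$ vectors in $\mathbb F^d$ factors linearly through their tensor product. The cone of such tensor products has dimension $n(d-1)+1$. The set reachable with $n$ adapters therefore has at most this dimension, which is less than $d^2$ when $n\le d$.

(b) Suppose $D_0W_1\cdots W_dD_d=I$. Then all factors are invertible, and

$$
W_d^{-1}=(D_dD_0)W_1D_1\cdots W_{d-1}D_{d-1}\in\mathcal P(W_1,\dots,W_{d-1}).
$$

For fixed $W_1,\dots,W_{d-1}$, part (a) confines $W_d$ to a null set. Fubini's theorem proves the claim.

(c) Suppose $I\in\mathcal P(W_1,W_2,W_3)$. As in (b), $G=W_3^{-1}$ equals $DMD'$, where $D,D'$ are diagonal and $M=W_1\operatorname{diag}(a,b)W_2$ with $a,b\ne0$. This forces

$$
M_{11}M_{22}G_{12}G_{21}-M_{12}M_{21}G_{11}G_{22}=0.
$$

The left side is a quadratic form in $(a,b)$. When all three frozen matrices equal $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, it is $(a^2+b^2)/2$. It remains positive definite under small perturbations of the frozen matrices, which is a contradiction. ∎

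### A.5 Proof of Theorem 3

(a) Choose alignable $H,V$ by Lemma 1(ii). The matrices (6), with $c$ and all $s_k$ nonzero and $(L,U,s)$ in an open neighborhood of $(I,I,0)$, form a nonempty open set. This is because the LDU factors depend continuously on the matrix. By Proposition 1, $\mathcal P(W_1,\dots,W_d)$ has nonempty interior.

Over $\mathbb C$, Chevalley's theorem implies that the image of a polynomial map contains a nonempty Zariski open subset of its Zariski closure. Here that closure is the whole matrix space.

(b) Fix an invertible $A$. Choose invertible $H,V$ satisfying both conditions below:

- Relative to $(W_{d+1},\dots,W_{2d})$, $H$ is left-alignable and $V$ is right-alignable.
- Relative to $(W_1,\dots,W_d)$, $JV^{-1}A^{-1}$ is left-alignable and $H^{-1}J$ is right-alignable.

This is possible because each requirement defines a nonempty Zariski open set. Note that $JZ_\eta^{-1}J=\eta^{1-d}Z_\eta$. For small $\eta>0$, Proposition 1 gives $C_1\in\mathcal P(W_1,\dots,W_d)$ and $C_2\in\mathcal P(W_{d+1},\dots,W_{2d})$ with

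$$
JV^{-1}A^{-1}C_1H^{-1}J=JZ_\eta^{-1}J,\qquad HC_2V=Z_\eta.
$$

Cancelling $J$ and multiplying the two identities gives $V^{-1}A^{-1}C_1C_2V=I$. Hence $A=C_1C_2$. The two adjacent adapters merge into one. ∎

### A.6 Proof of Theorem 4

**Upper bound.** Divide the last $\ell(d+2)$ layers into $\ell$ blocks of $d+2$ layers. At least one initial layer remains. Let $G_0$ be the product of the frozen matrices in the initial layers. Almost surely, $G_0$ is invertible and Theorem 1 applies to every block.

Put $\widetilde A_1=A_1G_0^{-1}$ and $\widetilde A_i=A_i$ for $i>1$. By Theorem 1(a), we can write

$$
\widetilde A_i=G_iE_i,
$$

where $E_i$ is positive diagonal and $G_i$ is the product of the matrices $\Gamma_jW_j$ in block $i$, for suitable scales. Let $E_{\ell+1}=I$. Give the last initial layer the scale $E_1$, and give any earlier layers the identity scale. Multiply the last scale of block $i$ by $E_{i+1}$.

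Choose the shifts in order of depth. At each layer that does not end a block, take the shift large enough that all pre-activations are positive on the unit ball. These layers then act affinely. At the end of each block, use the shift to set the constant term.

Let $u_i(z)$ be the $i$th pre-activation of the target. We claim that the pre-activation at the end of block $i$ can be made equal to $E_{i+1}u_i(z)$. For $i=1$, its linear part is $E_2G_1E_1G_0=E_2A_1$, as required. For $i>1$, the block receives

$$
\sigma(E_iu_{i-1})=E_i\,\sigma(u_{i-1}),
$$

because $E_i$ is positive. Its linear part as a function of $\sigma(u_{i-1})$ is therefore $E_{i+1}G_iE_i=E_{i+1}A_i$. The claim follows by induction, and the final output is $g$.

For almost every target, the same argument uses Theorem 1(b) and blocks of $d+1$ layers.

**Lower bound.** We count the degrees of freedom in the Jacobians of the affine pieces. The shifts do not contribute to this count.

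Let $P_0=I$, and let $P_1,\dots,P_\ell$ be invertible. Require the rows of $P_1,\dots,P_{\ell-1}$ to be pairwise distinct unit vectors. These tuples form a semialgebraic set of dimension

$$
(\ell-1)d(d-1)+d^2=(\ell d+1)(d-1)+1. \tag{11}
$$

Define a target by $A_i=P_iP_{i-1}^{-1}$. Choose its biases so that, when all earlier units are active, the pre-activation of layer $i<\ell$ is $P_iz+\tfrac12\mathbf 1$. Near the origin, its Jacobian is $P_\ell$.

Let $p^\top$ be row $j$ of $P_i$, with $i<\ell$. At $z=-p/2$, the corresponding pre-activation is zero. All other hidden pre-activations are positive, because the rows are distinct unit vectors. On some open subset of the unit ball, this unit is thus the only inactive one. The Jacobian there is

$$
P_\ell-(P_\ell P_i^{-1}e_j)\,p^\top.
$$

Together with $P_\ell$, this matrix determines $p$ up to sign. The list of these $1+(\ell-1)d$ Jacobians is therefore a finite-to-one semialgebraic function of $(P_1,\dots,P_\ell)$. Its range has dimension (11).

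Suppose the frozen network realizes all these targets. It has finitely many polyhedral activation regions, so every open set meets one of them in a set with nonempty interior. Each Jacobian in the list must consequently equal

$$
\Gamma_KW_K\,S_{K-1}\Gamma_{K-1}W_{K-1}\cdots S_1\Gamma_1W_1
$$

for some diagonal matrices $S_j$ with entries in $\{0,1\}$.

There are finitely many ways to assign such patterns to the entries of the list. For each assignment, the whole list is multilinear in $(\Gamma_1,\dots,\Gamma_K)$. As in Section A.4, its range has dimension at most $K(d-1)+1$. Comparison with (11) gives $K\ge\ell d+1$. ∎

### A.7 Auxiliary Lemma

*Proof of Lemma 1.* Write $R_k=W_k[1{:}k-1,\,1{:}k]$. This matrix has rank $k-1$. Its kernel is spanned by the vector $n_k$ of its signed maximal minors, which has no zero entries.

(i) Run (4) for $k=d,d-1,\dots,2$, choosing

$$
x_k=n_k/(B_ke_k), \tag{12}
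$$

and put $x_1=1$. If no division by zero occurs, then $B_{k-1}e_k=R_kn_k=0$, so $x$ is aligning.

Conversely, suppose some $x$ is aligning. Then $B_k$ has rank $k$ and its last $d-k$ columns vanish, so $B_ke_k\ne0$. The condition $B_{k-1}e_k=0$ makes $\operatorname{diag}(x_k)B_ke_k$ a nonzero multiple of $n_k$. Thus $B_ke_k$ has no zero entries, and $x_k$ agrees with (12) up to a scalar. Such scalars only rescale the later matrices in the recursion.

Right alignment is therefore equivalent to the successive nonvanishing of the denominators in (12). This is a Zariski open condition, and (12) is the required rational choice.

(ii) Let every entry of $x$ equal one. The spaces $\mathcal K_k=\ker(R_k\cdots R_d)$ have dimension $d-k+1$ and satisfy $\mathcal K_d\subset\cdots\subset\mathcal K_2$. Choose a basis $v_1,\dots,v_d$ of $\mathbb F^d$ with $v_k\in\mathcal K_k$ for $k\ge2$. The matrix with these columns is right-alignable.

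(iii) A diagonal factor on the left is absorbed into $x_d$. A lower triangular factor $T$ on the right replaces each $B_k$ by $B_kT$. This preserves the vanishing of the last $d-k$ columns. Applying the same argument to $D^{-1}$ and $T^{-1}$ gives the converse. ∎
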